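# Stationary Policies in Robust Constrained Markov Decision Models: The Exact Worst-Case Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varagapriya's bilinear reformulation of a robust constrained Markov decision process covers only stationary policies. We determine how much this restriction can cost for nonnegative discounted costs, a positive initial distribution, and compact convex $s$-rectangular uncertainty. The uncertainty set of each state is given an index. It equals $d$ for a $d$-dimensional polytope, $1$ for an ellipsoid of any dimension, and $\ell+1$ for an ellipsoid of dimension greater than $\ell$ cut by $\ell$ independent hyperplanes through an interior point. Let $r$ be the sum of the indices and $K$ the number of constraints. Cost bounds met by a history-dependent policy are met by a stationary policy after multiplication by $1+\min\{K,r\}$. For any prescribed list of sets of these three kinds, separate factors $\lambda_0,\dots,\lambda_K$ suffice in all models built on affine copies of the sets if and only if the $1+\min\{K,r\}$ largest reciprocals $1/\lambda_k$ sum to at most one. When this condition fails and the data are rational, approximating the stationary problem within these factors is NP-hard. The lower bounds let the number of states and the discount factor vary. One uncertain parameter and one constraint already force a factor of two.

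## 1 Introduction

In a constrained Markov decision process (CMDP), a decision-maker controls a random system so as to minimize one expected cost while keeping $K$ others below given bounds. The owner of a machine, for instance, may minimize its working cost under a budget for lost production. When the transition probabilities are known, stationary policies are optimal, and one can be found by linear programming (LP) [1]. When they are estimated, it is natural to guard against all values in an uncertainty set. Without constraints, stationary policies remain optimal if this set is convex and is a product over the states, that is, $s$-rectangular [2].

With both constraints and uncertainty, they are no longer optimal. In [3], the authors reformulated the stationary problem under rank-1 uncertainty as a bilinear program and exhibited a Markov policy that beats every stationary one. Varagapriya [4] removed the rank restriction, allowed polyhedral and second-order cone constraints at every state, and obtained a second-order cone program with bilinear constraints. That work keeps the restriction to stationary policies and notes the resulting loss without bounding it. Markov policies can be suboptimal as well [5].

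On the computational side, Kitamura et al. [6] proved that stationary feasibility is NP-hard, with an additive gap, for every fixed discount factor. Their number of constraints grows with the instance. Gan and Mandal [7] proved suboptimality and hardness of stationary policies in a different model, with constraints after every history. To our knowledge, neither the size of the loss in [4] nor its dependence on the uncertainty set has been determined.

For nonnegative costs and a positive initial distribution, we add the following to [4] and [6].

- We bound the loss by $1+\min\{K,r\}$, where $r$ is a sum of geometric indices, one for each state. An ellipsoid contributes $1$ whatever its dimension, whereas a polytope contributes its dimension. The bound holds for every discount factor, even against a decision-maker who is told the true transition probabilities.
- For every list of polytopes, ellipsoids, and ellipsoids cut as in the abstract, we find the exact worst-case trade-off between the objective and the constraints. The worst case is over all models on affine copies of these sets, with any number of states and any discount factor.
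- Beyond this trade-off, approximating the program of [4] is NP-hard when the discount factor is part of the input. This holds for fixed $K$ and fixed rational sets, including one constraint and one interval.

The role of geometry parallels the results of Bertsimas, Goyal, and Sun [8, 9], who bound the loss of static solutions in adaptive linear optimization through the symmetry of the uncertainty set. Our index is a projective version of the Minkowski asymmetry, written in the dual form of Matsumoto and Kimura [10]. The main new step in the upper bound is that the indices add over the states, although the states may be revisited in any order.

Section 2 recalls the classical problem. Section 3 proves the upper bound, and Section 4 constructs the matching examples. Section 5 concludes, and Appendix A computes the index.

## 2 Constrained Markov decision processes

Let $S$ be a finite set of states, $A(s)$ the finite set of actions at $s$, $\gamma$ the initial distribution, and $\alpha\in(0,1)$ the discount factor. The running costs are $d^0,\dots,d^K$, where $K\ge1$ and $d^0$ is the objective. As in [4], we write the transition probabilities as $p=\bar p+u$, with $\bar p$ observed and $u$ a deviation that is constant in time. A randomized history-dependent policy $\pi$ has costs
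$$D^k(\pi,u)=(1-\alpha)\sum_{t\ge0}\alpha^t\,\mathbb E^{\pi,u}_\gamma\, d^k(X_t,A_t),\qquad k=0,\dots,K.$$

For a stationary policy $f$, let $P_{f,u}$ be its transition matrix and $d^k_f$ its cost vectors. Then
$$D^k(f,u)=w_{f,u}^Td^k_f,\qquad w_{f,u}^T=(1-\alpha)\gamma^T(I-\alpha P_{f,u})^{-1}.$$
The vector $w_{f,u}$ is a probability vector with $w_{f,u}\ge(1-\alpha)\gamma$.

We use the following fact (Theorems 3.1 and 3.2 of [1]). For fixed $u$ and bounds $\xi=(\xi_0,\dots,\xi_K)$, some policy satisfies $D^k(\pi,u)\le\xi_k$ for all $k$ if and only if the system
$$\rho\ge0,\qquad \sum_a\rho(s',a)-\alpha\sum_{s,a}\rho(s,a)p(s'|s,a)=(1-\alpha)\gamma(s')\ \ \forall s',\qquad \rho^Td^k\le\xi_k\ \ \forall k \tag{1}$$
is feasible. For every solution $\rho$, the stationary policy $f_\rho(s,a)=\rho(s,a)/\sum_{a'}\rho(s,a')$ satisfies $D^k(f_\rho,u)=\rho^Td^k$.

## 3 Robust CMDP problem

Let $u(s)$ collect the deviations at state $s$. We take $u\in\mathfrak U=\prod_s\mathfrak U(s)$, where each $\mathfrak U(s)$ is nonempty, compact, and convex, and yields valid transition probabilities. A state is *uncertain* if $\mathfrak U(s)$ is not a point. With $W^k(\pi)=\max_{u\in\mathfrak U}D^k(\pi,u)$, the robust problem is
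$$\min_\pi\ W^0(\pi)\quad\text{s.t.}\quad W^k(\pi)\le\xi_k,\quad k=1,\dots,K. \tag{2}$$
The program in Theorem 1 of [4] reformulates (2) over stationary policies.

We regard $\xi_0$ as a target for the objective and take all $\xi_k>0$. A policy *meets* $\xi$ if $W^k(\pi)\le\xi_k$ for $k=0,\dots,K$. For factors $\lambda_k\ge1$, we write $\lambda\xi=(\lambda_k\xi_k)_k$.

**Assumption 1.** All running costs are nonnegative, and $\gamma(s)>0$ for every $s$.

The first condition makes multiplicative guarantees meaningful. The second is also assumed in [4].

For a nonempty compact convex set $V$, we define its *index* $\kappa(V)$ by
$$1+\kappa(V)=\sup\ \sum_j\max_{x\in V}\frac{h_j(x)}{h(x)},\qquad h=\sum_jh_j. \tag{3}$$
The supremum is over finite families of affine functions $h_j\ge0$ on $V$ whose sum is positive on $V$. The index is the same for all *affine copies* of $V$, meaning its images under injective affine maps. We put
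$$r=\sum_{s\in S}\kappa(\mathfrak U(s)).$$

An *ellipsoid with $\ell$ cuts* is an affine copy of the intersection of a full-dimensional ellipsoid in $\mathbb R^d$, $d>\ell\ge0$, with $\ell$ half-spaces. The bounding hyperplanes must have independent normals and a common point in the interior of the ellipsoid. We call these sets and the polytopes *standard*. The following lemma is proved in Appendix A.

**Lemma 1.** *Let $V$ be nonempty, compact, and convex.*

1. *$0\le\kappa(V)\le\dim V$.*
2. *Suppose $V$ is described in its affine hull by $\ell$ linear inequalities and one second-order cone constraint that is strict at some point of $V$. Then $\kappa(V)\le\ell+1$.*
3. *A polytope has $\kappa=\dim V$, and an ellipsoid with $\ell$ cuts has $\kappa=\ell+1$. In both cases, for every $\varepsilon>0$ there is a family $h_0,\dots,h_\kappa$ as in (3) with $\max_Vh_j/h\ge1-\varepsilon$ for all $j$.*

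The index provides a central point of $V$ for every positive affine weight. This is the duality of [10], applied after a projective transformation.

**Lemma 2.** *Let $y$ be affine and positive on $V$, and let $\nu=1+\kappa(V)$. There is $x^\circ\in V$ such that*
$$y(x^\circ)h(x)\le\nu\,y(x)h(x^\circ)\quad\text{for all }x\in V\text{ and all affine }h\ge0\text{ on }V. \tag{4}$$

*Proof.* Regard affine functions of $x$ as linear functions of $(x,1)$, and consider the compact convex set $Y=\{(x,1)/y(x):x\in V\}$. We need a point of $Y$ at which every nonnegative $h$ with $\max_Yh=1$ is at least $1/\nu$. By compactness, it suffices to treat finitely many such functions $h_j$.

For a probability vector $(t_j)$, put $M=\max_Y\sum_jt_jh_j>0$. The functions $t_jh_j$, together with $My-\sum_jt_jh_j$, are nonnegative and sum to $My$. Hence (3) gives $\nu\ge\sum_jt_j/M$, that is, $M\ge1/\nu$. The minimax theorem now gives $\max_Y\min_jh_j\ge1/\nu$. ∎

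We next choose the weights at all states together, so that one occupation vector dominates all the others.

**Lemma 3.** *Let Assumption 1 hold. For every stationary $f$, there is $u\in\mathfrak U$ such that*
$$w_{f,u'}\le(1+r)\,w_{f,u}\qquad\text{for all }u'\in\mathfrak U. \tag{5}$$

*Proof.* Write $\kappa_s=\kappa(\mathfrak U(s))$. Let $P(s,x)$ be row $s$ of the transition matrix of $f$ when $u(s)=x$. For $v\in\mathbb R^S$, define the affine function
$$\Delta_sv(x)=v(s)-\alpha P(s,x)v,\qquad x\in\mathfrak U(s).$$
The definition of $w_{f,u'}$ gives
$$\sum_sw_{f,u'}(s)\,\Delta_sv(u'(s))=(1-\alpha)\gamma^Tv\qquad\text{for all }u'\text{ and }v. \tag{6}$$

Given $u$, let $w=w_{f,u}$ and $G=(I-\alpha P_{f,u})^{-1}$, with columns $G_t$. Define
$$\varphi=\sum_t\frac{\kappa_t}{w(t)}G_t,\qquad y_s=\Delta_sG_s+w(s)\Delta_s\varphi .$$
These depend continuously on $u$. Since $\Delta_sG_t(u(s))=\delta_{st}$ and $(1-\alpha)\gamma^TG_t=w(t)$, we have
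$$y_s(u(s))=1+\kappa_s,\qquad(1-\alpha)\gamma^T\varphi=r.$$

*Choice of $u$.* For an affine function $y$ on $\mathfrak U(s)$, let $C_s(y)$ be the set of points $x^\circ$ satisfying (4) if $\min y>0$. Otherwise, let $C_s(y)=\{x\in\mathfrak U(s):y(x)\le0\}$. In both cases the set is nonempty and convex.

The graph of $C_s$ is closed. To see this, let $y^n\to y$ and $x^n\to x^\circ$ with $x^n\in C_s(y^n)$. If $\min y>0$, then (4) passes to the limit. If $\min y\le0$, we use
$$y^n(x^n)\le\max\{0,(1+\kappa_s)\min y^n\},$$
which for positive $y^n$ is (4) with $h=1$. It gives $y(x^\circ)\le0$.

Kakutani's theorem therefore provides $u$ with $u(s)\in C_s(y_s)$ for every $s$. As $y_s(u(s))=1+\kappa_s>0$, the function $y_s$ must be positive, and (4) becomes
$$h(x)\le h(u(s))\,y_s(x)\quad\text{for all }x\in\mathfrak U(s)\text{ and all affine }h\ge0\text{ on }\mathfrak U(s). \tag{7}$$

*Domination.* The ratio $G(i,s)/G(s,s)$ equals $\mathbb E_i\alpha^{T}$, where $T$ is the hitting time of $s$. Counting only the visits to $t$ from time $T$ on, we obtain
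$$G(i,s)\le G(s,s),\qquad G(i,t)\ge\frac{G(i,s)G(s,t)}{G(s,s)}. \tag{8}$$
By the first inequality, $\Delta_sG_s\ge0$. Applying (7) to this function gives $\Delta_sG_s\le y_s$, and hence $\Delta_s\varphi\ge0$.

Fix $s$ and $t$, and put $\theta=G(s,t)/G(s,s)$. By (8), the vector $G_t-\theta G_s$ is nonnegative, and its entry at $s$ is zero. It follows that $\theta w(s)\le w(t)$ and that
$$h=\delta_{st}-\Delta_s(G_t-\theta G_s)$$
is nonnegative on $\mathfrak U(s)$. Since $h(u(s))=\theta$, (7) gives $h\le\theta y_s$. Cancelling $\theta\Delta_sG_s$, we get
$$\delta_{st}-\Delta_sG_t\le\theta w(s)\Delta_s\varphi\le w(t)\Delta_s\varphi .$$
Evaluate this at $u'(s)$, multiply by $w_{f,u'}(s)$, and sum over $s$. By (6), the result is $w_{f,u'}(t)-w(t)\le r\,w(t)$. ∎

The point in Lemma 3 depends on the policy, while a good policy depends on the point. We resolve this by a second fixed point, taken in the variables of [4].

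**Theorem 1.** *Let Assumption 1 hold, and suppose that (1) is feasible for every $u\in\mathfrak U$. This is the case whenever some history-dependent policy meets $\xi$. Suppose also that nonnegative numbers $a_0,\dots,a_K,a_*$ with sum $1$ satisfy*
$$\frac1{\lambda_k}\le a_k+\frac{a_*}{1+r},\qquad k=0,\dots,K. \tag{9}$$
*Then some stationary policy meets $\lambda\xi$.*

*Such numbers exist if all $\lambda_k$ equal $1+\min\{K,r\}$. For integer $r$, they exist whenever*
$$\sum_{k\in J}\frac1{\lambda_k}\le1\qquad\text{for all }J\subseteq\{0,\dots,K\}\text{ with }|J|\le r+1. \tag{10}$$

*Proof.* Let $\mathcal X$ consist of the pairs $(w,z)$ in which $w\ge(1-\alpha)\gamma$ is a probability vector and $z(s)\in w(s)\mathfrak U(s)$ for every $s$. This set is compact and convex, and $u_{w,z}(s)=z(s)/w(s)$ is continuous on it. For stationary $f$, let $\mathcal X_f$ be the convex subset defined by
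$$w(s')-\alpha\sum_{s,a}f(s,a)\big(w(s)\bar p(s'|s,a)+z(s'|s,a)\big)=(1-\alpha)\gamma(s')\qquad\forall s'. \tag{11}$$
As in Lemma 1 of [4], equation (11) says exactly that $w=w_{f,u}$ for $u=u_{w,z}$. In particular, every $u\in\mathfrak U$ gives a point of $\mathcal X_f$.

Let $\mathcal R$ be the compact convex set of probability vectors $\rho$ with $\sum_a\rho(s,a)\ge(1-\alpha)\gamma(s)$ for all $s$. It contains all solutions of (1), and $f_\rho$ is continuous on it. Define
$$\Psi_1(\rho)=\{(w,z)\in\mathcal X_{f_\rho}:\ w^Td^k_{f_\rho}\ge W^k(f_\rho)/\lambda_k\ \ \forall k\},$$
$$\Psi_2(w,z)=\{\rho\in\mathcal R:\ \rho\text{ solves (1) for }u=u_{w,z}\}.$$
Both correspondences have convex values. Their graphs are closed, since $W^k$ is continuous on stationary policies. The values of $\Psi_2$ are nonempty by hypothesis.

For $\Psi_1$, put $f=f_\rho$. Form a convex combination in $\mathcal X_f$ that gives weight $a_k$ to a maximizer of $w^Td^k_f$, for each $k$, and weight $a_*$ to the point from Lemma 3. Since the costs are nonnegative, this combination satisfies
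$$w^Td^k_f\ge\Big(a_k+\frac{a_*}{1+r}\Big)W^k(f)\qquad\forall k.$$
By (9), it lies in $\Psi_1(\rho)$.

Kakutani's theorem on $\mathcal X\times\mathcal R$ now gives $(w,z)\in\Psi_1(\rho)$ with $\rho\in\Psi_2(w,z)$. For $f=f_\rho$ and every $k$,
$$W^k(f)/\lambda_k\le w^Td^k_f=D^k(f,u_{w,z})=\rho^Td^k\le\xi_k.$$

It remains to find the numbers in (9). For equal factors, take $a_*=1$ if $r\le K$, and $a_k=1/(K+1)$ otherwise. Under (10) with $K\le r$, take $a_k=1/\lambda_k$ and give the remaining weight to $a_*$. Under (10) with $K>r$, let $\theta$ be the $(r+1)$-th largest reciprocal and take $a_k=\max\{1/\lambda_k-\theta,0\}$. Then $a_*=1-\sum_ka_k\ge(r+1)\theta$, so (9) holds. ∎

**Remark 1.** Theorem 1 gives an approximate feasibility test without bilinear constraints. Let the costs lie in $[0,1]$, let $\lambda$ satisfy (9), and put $\|u\|=\max_{s,a}\|u(\cdot|s,a)\|_1$. The resolvent identity gives $|D^k(f,u)-D^k(f,u')|\le\|u-u'\|/(1-\alpha)$. Test (1) on an $\varepsilon(1-\alpha)$-net of $\mathfrak U$, which needs at most
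$$\Big(1+\frac4{\varepsilon(1-\alpha)}\Big)^{\dim\mathfrak U}$$
points. If one LP is infeasible, no policy meets $\xi$. Otherwise, a stationary policy meets the bounds $\lambda_k(\xi_k+\varepsilon)$. For fixed $\dim\mathfrak U$, the number of LPs is polynomial in $1/\varepsilon$ and $1/(1-\alpha)$.

## 4 Machine maintenance problem

We now show that (10) cannot be weakened. Fix $K$, standard sets $V_1,\dots,V_m$ of positive dimension, and $r=\sum_i\kappa(V_i)$. Fix factors $\lambda_k\ge1$ and a set $J$ that violates (10). Its size $N$ satisfies $2\le N\le r+1$.

Our example may be read as a machine that moves along a line of wear levels, to the right when it is used and to the left when it is repaired. All uncertainty lies in an installation phase, which determines the starting level. To balance the costs, the owner must keep sweeping the line in both directions.

**Installation phase.** For each $V_i$, take a family $(h_{ij})_j$ from Lemma 1(3), with sum $h_i$. Create a state $o_i$ with one action and with parameter $x\in V_i$. From $o_i$, the system

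- takes exit $j$ with probability $\beta h_{ij}(x)$;
- for each coordinate $c$, moves with probability $\beta(x_c+M)$ to an auxiliary state for that coordinate, which returns it to $o_i$;
- stays at $o_i$ otherwise.

Here $M$ bounds the absolute values of the coordinates, and $\beta>0$ is small enough to give valid probabilities. The auxiliary states make the transition vector an injective function of $x$, so $\mathfrak U(o_i)$ is an affine copy of $V_i$. The system eventually leaves through exit $j$ with probability $h_{ij}(x)/h_i(x)$.

For $i<m$, exit $0$ of $o_i$ leads to $o_{i+1}$. Label the remaining $r+1$ exits by elements of $J$, using every label. The expected duration of this phase is bounded uniformly in $u$. Let $q_k$ be the maximum over $u$ of the probability that the phase, started at $o_1$, ends with label $k$. By Lemma 1(3) and rectangularity, all $q_k$ can be made arbitrarily close to $1$. We choose the families so that all $q_k>0$ and
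$$\sum_{k\in J}q_k/\lambda_k>1. \tag{12}$$
This inequality survives a small perturbation, so we may take the $h_{ij}$ positive with rational coefficients, and $\beta$ and $M$ rational.

By (12), there are positive rationals $t_k$, $k\in J$, and a rational $\varepsilon\in(0,1)$ with
$$\sum_{k\in J}t_k=1,\qquad\lambda_k(t_k+2\varepsilon)<(1-\varepsilon)^2q_k\quad\forall k\in J. \tag{13}$$
Set $\xi_k=t_k+2\varepsilon$ for $k\in J$, and $\xi_k=1$ otherwise.

**The line.** Let $\Phi$ be a monotone formula in conjunctive normal form with $C$ nonempty clauses. Thus each clause has only positive or only negative literals, and we require both kinds to occur. Satisfiability of such formulas is NP-complete [11]. For a large integer $b$, put
$$n=b^4,\qquad\tau=b^5,\qquad\alpha=1-b^{-6}.$$

Place $N$ *stations*, labelled by $J$, in a row, with $n$ *switches* between consecutive stations. Each of these sites has a rightward and a leftward entry state. Moving right from a site leads to the rightward entry of the next site, and symmetrically for moving left. Moving off an end of the line leads to the other entry of the end station. An exit labelled $k$ leads to the rightward entry of station $k$.

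Station $k$ consists of its two entry states, each with one action. The system moves on in its current direction with probability $1/(t_k\tau)$, and stays otherwise.

Each switch has its own state for every clause and every variable of $\Phi$. A passage takes three steps.

1. The rightward entry leads to a uniformly random positive clause, and the leftward entry to a uniformly random negative clause.
2. At a clause, the owner chooses one of its variables and moves to it.
3. At a variable, the owner chooses to move right or left.

For $k\in J$, let $d^k$ be $0$ at the stations other than $k$, and $1$ at all remaining states. For $k\notin J$, let $d^k=0$. The initial distribution puts mass $1-\varepsilon$ on $o_1$ and spreads the rest uniformly over all states. The resulting model $\mathcal M(\Phi)$ satisfies Assumption 1.

**Lemma 4.** *For all $b$ above a constant independent of $\Phi$, every policy that never reverses direction in a switch meets $\xi$.*

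*Proof.* Fix $u$ and start at $o_1$. Let $T$ be an independent time with $\mathbb P(T>t)=\alpha^t$. The discounted occupation of a set of states is $1-\alpha$ times the expected time spent there before $T$. Let $g_k$ be the occupation of station $k$, and let $Z_k$ count the times $t<T$ at which the system moves on from one of its two states. Then
$$g_k=(1-\alpha)t_k\tau\,\mathbb EZ_k.$$

The $2N$ station states are visited in a fixed cyclic order, so $Z_k\le Z_j+2$ for all $j,k\in J$. Take expectations, multiply by $(1-\alpha)t_j\tau$, and sum over $j$. This gives
$$(1-\alpha)\tau\,\mathbb EZ_k\le\sum_jg_j+2(1-\alpha)\tau\le1+2/b,$$
so $g_k\le t_k+2/b$.

Each departure from a station state is followed by at most $3n$ consecutive steps in switches. The switches therefore have occupation at most $3n(1-\alpha)\sum_k\mathbb EZ_k\le9N/b$. The installation phase has occupation $O(b^{-6})$. For large $b$ and $k\in J$, cost $k$ from $o_1$ is thus at most $t_k+\varepsilon$. The rest of the initial distribution adds at most $\varepsilon$. ∎

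If $\Phi$ is unsatisfiable, a stationary policy must sometimes reverse direction, and this makes at least one direction of travel slow. The next lemma is in the spirit of the Carne–Varopoulos bound for reversible chains [12]. Our chain is not reversible, so we argue directly.

Consider the segment between two consecutive stations. Number its switches $1,\dots,n$ and its stations $0$ and $n+1$. For $0\le i\le n$, let $R_i$ be the rightward entry of site $i+1$ and $L_i$ the leftward entry of site $i$. Writing $T(s)$ for the hitting time of $s$, define
$$\chi=\mathbb E_{R_0}\alpha^{T(R_n)},\qquad\chi'=\mathbb E_{L_n}\alpha^{T(L_0)}.$$
These expectations are taken on the whole line, so they allow repeated attempts to cross. They do not depend on $u$.

**Lemma 5.** *If $\Phi$ is unsatisfiable and $b\ge2$, every stationary policy satisfies $\min\{\chi,\chi'\}\le10C/b^2$ on every segment.*

*Proof.* By continuity, we may assume that all actions have positive probability. Let $p_i>0$ and $p_i'>0$ be the probabilities that switch $i$ preserves the rightward and the leftward direction, respectively.

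The sum $p_i+p_i'$ is affine in the action distribution of each state, so it is maximized by deterministic choices. Read "right" at a variable as true. Some clause is then unsatisfied, and drawing that clause forces a reversal. Hence
$$p_i+p_i'\le2-1/C.$$

Put $x_i=\mathbb E_{R_i}\alpha^{T(R_n)}$ and $y_i=\mathbb E_{L_i}\alpha^{T(R_n)}$. Every path to $R_n$ from a site numbered at most $i$ passes through $R_i$. Therefore
$$\chi=x_0\le\dots\le x_n=1,\qquad0\le y_i\le x_i.$$
With $\zeta=\alpha^{-3}-1\in[b^{-6},1]$, a passage through switch $i$ gives
$$(1+\zeta)x_{i-1}=p_ix_i+(1-p_i)y_{i-1},\qquad(1+\zeta)y_i=p_i'y_{i-1}+(1-p_i')x_i.$$
In terms of $I_i=x_i-y_i\ge0$ and $E_i=x_i-y_{i-1}\ge0$, these equations read
$$I_{i-1}+\zeta x_{i-1}=p_iE_i,\qquad I_i-\zeta y_i=p_i'E_i. \tag{14}$$

We first bound $\Sigma=\sum_{i=0}^nI_i$ from above. Adding the equations (14) and summing over $i=1,\dots,n$ gives
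$$2\Sigma-I_0-I_n+\zeta(\Sigma-1+y_0)\le(2-1/C)(\Sigma-x_0+y_n).$$
The left side is at least $2\Sigma-3$, and the right side is at most $(2-1/C)\Sigma+2$. Thus $\Sigma\le5C$.

For a lower bound, define $\mu_0=1$ and $\mu_ip_i'=\mu_{i-1}p_i$. By (14),
$$\mu_iI_i\ge\mu_{i-1}p_iE_i\ge\mu_{i-1}I_{i-1}+\zeta\chi\mu_{i-1}.$$
Induction gives $I_i\ge\zeta\chi\sum_{j<i}\mu_j/\mu_i$. The relation defining $\mu$ is unchanged when the segment is reflected, so the same reasoning applies to $\chi'$. We obtain
$$\zeta\chi\sum_{0\le j<i\le n}\frac{\mu_j}{\mu_i}\le5C,\qquad\zeta\chi'\sum_{0\le j<i\le n}\frac{\mu_i}{\mu_j}\le5C.$$
Since $t+1/t\ge2$ for $t>0$, the two sums total at least $n(n+1)$. Hence $\min\{\chi,\chi'\}\le10C/(\zeta n^2)\le10C/b^2$. ∎

**Theorem 2.** *Fix $K$, standard sets $V_1,\dots,V_m$ of positive dimension, and factors $\lambda_k\ge1$ that violate (10) for $r=\sum_i\kappa(V_i)$. The model $\mathcal M(\Phi)$ has costs in $\{0,1\}$ and exactly $m$ uncertain states, whose sets are affine copies of the $V_i$. For a suitable $b=O(\sqrt C)$, it has the following properties.*

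1. *A deterministic policy that uses only the current and the previous state meets $\xi$.*
2. *If $\Phi$ is satisfiable, a deterministic stationary policy meets $\xi$.*
3. *If $\Phi$ is unsatisfiable, no randomized stationary policy meets $\lambda\xi$.*

*If the $V_i$ have rational descriptions, it is therefore NP-hard to distinguish models in which a stationary policy meets $\xi$ from those in which none meets $\lambda\xi$. This holds with $1/(1-\alpha)$ polynomial in the input size.*

*Proof.* Take $b\ge2$ large enough for Lemma 4, and such that $t_k\tau\ge1$ for all $k\in J$ and $\eta=10C/b^2\le\varepsilon/2$.

For (1), move right at a variable exactly when the previous state was a positive clause. For (2), fix a satisfying assignment. At each clause choose a variable that satisfies it, and at a variable move right exactly when it is true. Neither policy reverses direction in a switch, so Lemma 4 applies.

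For (3), fix a stationary $f$. Call a segment open for its left station if $\chi>\eta$, and open for its right station if $\chi'>\eta$. By Lemma 5, each of the $N-1$ segments is open for at most one station. Hence some station $k$ has no open segment.

Starting at station $k$, the first time $T'$ at another station satisfies $\mathbb E\alpha^{T'}\le2\eta\le\varepsilon$. The cost $d^k$ equals $1$ until then, and also throughout the installation phase. Choosing $u$ to attain $q_k$ and using (13), we get
$$W^k(f)\ge(1-\varepsilon)\,q_k\,(1-\varepsilon)>\lambda_k\xi_k.$$

Finally, the installation phase and $\xi$ do not depend on $\Phi$. The model has $O(b^4|\Phi|)$ states, and $1/(1-\alpha)=b^6$. For rational data, the construction takes polynomial time. ∎

Taking $\Phi=v\wedge\neg v$ gives an explicit example with one binary decision in each switch. Together with Theorem 1, it yields the exact trade-off.

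**Theorem 3.** *Fix $K$, standard sets $V_1,\dots,V_m$ of positive dimension, and $r=\sum_i\kappa(V_i)$. Consider all models satisfying Assumption 1, with any number of states and any discount factor, that have $m$ uncertain states carrying affine copies of $V_1,\dots,V_m$. For factors $\lambda_k\ge1$, the following are equivalent.*

1. *In every such model and for every $\xi$, if a history-dependent policy meets $\xi$, then a stationary policy meets $\lambda\xi$.*
2. *Condition (10) holds.*

*In particular, the smallest common factor is $1+\min\{K,r\}$.*

*Proof.* By Lemma 1, $r$ is an integer. If (10) holds, apply Theorem 1. If it fails, apply parts (1) and (3) of Theorem 2 to $\Phi=v\wedge\neg v$. ∎

For example, $m$ ellipsoids give the factor $1+\min\{K,m\}$, whereas $m$ boxes of dimension $d$ give $1+\min\{K,md\}$. With one constraint, as in the experiments of [4], and $r\ge1$, condition (10) becomes
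$$(\lambda_0-1)(\lambda_1-1)\ge1.$$
Thus, even with a single uncertain parameter, the worst-case loss in the objective grows without bound as the permitted violation of the constraint tends to zero.

**Remark 2.** The index is also exact for one uncertain state with an arbitrary compact convex set $V$, if $K$ is unrestricted. Let $1\le\lambda<1+\kappa(V)$, and choose nonzero functions in (3) with $\sum_j\max_Vh_j/h>\lambda$. Give each exit its own label and cost. Then (12) holds with all factors equal to $\lambda$, and the proofs of parts (1)–(3) of Theorem 2 apply unchanged. By Theorem 1, the smallest common factor valid for all $K$ is $1+\kappa(V)$.

## 5 Conclusion

For nonnegative costs, a positive initial distribution, and standard uncertainty sets, condition (10) describes exactly how much can be gained in the worst case by extending [4] beyond stationary policies. When the condition holds, a stationary policy attains the factors. When it fails, one step of memory can do better than they allow, and the stationary problem is itself NP-hard to approximate within them.

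Our examples use discount factors close to one, and we have not determined the exact loss for a fixed discount factor. For several uncertain states with nonstandard convex sets, Theorem 1 remains valid, but we do not know whether it is sharp.

## Appendix A: Proof of Lemma 1

The family consisting of the constant $1$ shows that $\kappa(V)\ge0$. A point has index $0$, so let $d=\dim V\ge1$ and work in the affine hull of $V$. Fix a family as in (3), and extend its members linearly to the cone $\mathcal C$ generated by $V\times\{1\}$. The slice $Y=\{z\in\mathcal C:h(z)=1\}$ is compact and convex, has dimension $d$, and satisfies $\max_Vh_j/h=\max_Yh_j$.

*Part 1.* Let $z^\circ$ be the centroid of $Y$. The Minkowski–Radon theorem (see [13]) states that for every $z\in Y$ there is $z'\in Y$ with $(d+1)z^\circ=z+dz'$. Hence $\max_Yh_j\le(d+1)h_j(z^\circ)$. Summing over $j$ gives $1+\kappa(V)\le d+1$.

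*Part 2.* The number $\ell+2$ is the parameter of the usual logarithmic barrier, and we adapt the analytic-center argument of [14]. Homogenize the constraints as $a_i(z)\ge0$, $i=1,\dots,\ell$, and $Lz\in\mathcal Q$, where $\mathcal Q=\{(t,v):\|v\|_2\le t\}$.

These constraints describe $\mathcal C$. Indeed, suppose that $(x',-c)$ satisfies them with $c\ge0$. Adding $c(x,1)$ shows that $x'+cx$ is a recession direction of $V$, and hence zero, for every $x\in V$. As $d\ge1$, this forces $c=0$ and $x'=0$.

Write $\langle(t,v),(t',v')\rangle=tt'-v^Tv'$. Let $z_0$ maximize $\langle Lz,Lz\rangle$ over $Y$, and put $e=Lz_0$. Strict feasibility gives $\langle e,e\rangle>0$. For $z\in Y$, first-order optimality gives $\langle e,Lz\rangle\le\langle e,e\rangle$. Therefore
$$\langle2e-Lz,\,2e-Lz\rangle\ge\langle Lz,Lz\rangle\ge0,\qquad\langle e,\,2e-Lz\rangle>0,$$
so $2e-Lz\in\mathcal Q$.

Let $z_i$ maximize $a_i$ over $Y$, and put $z^*=2z_0+\sum_{i=1}^\ell z_i$. For every $z\in Y$, the vector $z^*-z$ satisfies all the constraints and so lies in $\mathcal C$. Consequently,
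$$\sum_j\max_Yh_j\le\sum_jh_j(z^*)=\ell+2.$$

*Part 3.* Let $k=d$ for a polytope, and $k=\ell+1$ for an ellipsoid with $\ell$ cuts. In both cases there is a chain of nonempty exposed faces
$$F_0\subsetneq F_1\subsetneq\dots\subsetneq F_k=V.$$
For a polytope, take a complete flag. For an ellipsoid with cuts, make the cuts tight one at a time. This ends at an ellipsoid of dimension $d-\ell\ge1$, and any point of its relative boundary serves as $F_0$.

Choose $x_0\in F_0$, and $x_j\in F_j\setminus F_{j-1}$ for $j\ge1$. Let $g_0=1$. For $j\ge1$, let $g_j$ be affine and nonnegative on $V$, vanishing there exactly on $F_{j-1}$. Then $g_j(x_j)>0$, and $g_i(x_j)=0$ for $i>j$. For $h_j=M^jg_j$, we therefore have $h_j(x_j)/h(x_j)\to1$ as $M\to\infty$. This provides the required families and shows that $\kappa(V)\ge k$. Parts 1 and 2 give equality. ∎

## References

[1] E. Altman. *Constrained Markov Decision Processes.* Chapman & Hall/CRC, 1999.

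[2] W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research* 38, 2013.

[3] V. Varagapriya, V. V. Singh, A. Lisser. Rank-1 transition uncertainties in constrained Markov decision processes. *European Journal of Operational Research*, 2024.

[4] V. Varagapriya. Transition uncertainties in constrained Markov decision models: a robust optimization approach. arXiv:2503.12238, 2025.

[5] S. Ganguly, A. Ghosh. Provably efficient sample complexity for robust CMDP. arXiv:2511.07486, 2025.

[6] T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, C. Szepesvári. Revisiting subgradient dominance in robust MDPs: counterexamples, hardness, and sufficient conditions. arXiv:2604.21177, 2026.

[7] J. Gan, D. Mandal. Subprocess-constrained Markov decision processes. arXiv:2611.21471, 2026.

[8] D. Bertsimas, V. Goyal. On the power of robust solutions in two-stage stochastic and adaptive optimization problems. *Mathematics of Operations Research* 35, 2010.

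[9] D. Bertsimas, V. Goyal, X. A. Sun. A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization. *Mathematics of Operations Research* 36, 2011.

[10] K. Matsumoto, G. Kimura. Information storing yields a point-asymmetry of state space in general probabilistic theories. arXiv:1802.01162, 2018.

[11] E. M. Gold. Complexity of automaton identification from given data. *Information and Control* 37, 1978.

[12] T. K. Carne. A transmutation formula for Markov chains. *Bulletin des Sciences Mathématiques* 109, 1985.

[13] B. Grünbaum. Measures of symmetry for convex sets. In *Convexity*, Proceedings of Symposia in Pure Mathematics 7, AMS, 1963.

[14] Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, 1994.
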